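# Playing Out Pass-Alive Territory on Rectangular Go Boards: Sound Static Leaves without Pure Eyes

Claude

*Autonomous unpublished manuscript*

## Abstract

Benson's algorithm finds the Go stones that survive even if their owner always passes. Under play-out scoring, however, the owner must capture the intruders in the enclosed territory, and a capture can destroy Benson's guarantee. Kharma and Schintke therefore restrict static analysis under positional superko (PSK) to *pure* eyes and add two side conditions. We ask whether the territory that this restriction gives up can really be lost. We show that it cannot, on rectangular boards with at least two rows and two columns and with suicide forbidden. Under the same two side conditions, the owner collects every enclosed region in which all but at most one point touches an unconditionally alive stone, and loses no stone there. This is KataGo's pass-alive territory. For deciding the winner of the empty board, both side conditions can also be dropped. The reason is geometric. On arbitrary graphs the statement is false, and deciding the winner is PSPACE-hard even when pass-alive stones and territory cover the whole graph.

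## 1 Introduction

Exact Go solvers depend on recognizing won positions long before the game ends. The classic tool is Benson's analysis [1], which certifies chains that cannot be captured while their owner passes. Programs extend this verdict to enclosed territory. KataGo, for example, was trained under rules that do not require the capture of stones in pass-alive territory [12].

Kharma and Schintke [3] point out a gap in this step. If the game is played out, the owner cannot keep passing, and two things can go wrong:

- **A capture can spoil an eye.** Benson's test looks only at the empty points of a region. A capture creates new empty points, which may fail the test.
- **The history can prevent a capture.** PSK may forbid the move, or an earlier pass may let the opponent end the game first.

Their solver Sanko avoids the first problem by accepting only pure eyes, all of whose points touch the chain. It avoids the second by two conditions on the history.

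Figure 1 shows that the first problem does arise. Every Black chain is alive in Benson's sense, yet each stone that Black can play destroys this property. Pure-eye analysis certifies six of the sixteen points. Does the owner always get the rest?

```
2   . X X O O X . X
1   X X a O O X X .
    A B C D E F G H
```

*Figure 1: Black is X. After the capture at a, the left chain has only one vital region, and White moves next.*

This paper answers the question. Our contributions are:

- **A play-out theorem** (Section 3). On rectangles with at least two rows and two columns, without suicide, all pass-alive territory can be collected under the two conditions of [3]. Whenever a capture breaks Benson's certificate, the owner restores it within five moves.
- **Static leaves without history conditions** (Section 4). On these boards, ending the game when the pass-alive count decides it never changes the winner of the empty board, for any komi.
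- **Hardness on other graphs** (Section 5). On arbitrary graphs, deciding the winner is PSPACE-hard even if the pass-alive count assigns every point.

## 2 Background

We use the rules of [3]. Suicide is illegal, and a stone move may not recreate an earlier board. Passing is always allowed, and two consecutive passes end the game. The final board is scored by area, with all remaining stones counted as alive, and White receives a half-integer komi $\kappa$. A *node* is a position with its history.

The board has $N$ points. Except in Section 5 and its proof, it is an $R\times C$ grid with $R,C\ge2$. A point *touches* a set if it has a neighbour in that set. We state definitions and results for Black, and they apply equally to White.

**Definition 1.** Let $P$ be a union of Black chains.

- A *region* of $P$ is a maximal connected set of non-Black points whose Black neighbours all lie in $P$.
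- A region is *vital* to a chain if each of its empty points touches that chain.
- $P$ is *alive* if each of its chains has two vital regions of $P$.
- A point of a region is *interior* if it does not touch $P$.
- A *Benson area* is a set $A=X\cup T$, where $X$ is alive and $T$ is a union of regions of $X$ with at most one interior point each.

Every region contains an empty point, since its White chains have liberties. A chain therefore has a liberty in each of its vital regions. A White move that captures no stone of $P$ keeps vital regions vital.

Benson's algorithm computes the largest alive set. The largest Benson area adds to it exactly the pass-alive territory of KataGo, whose definition is reproduced in [10]. The limit of one interior point cannot simply be raised, because two interior points can be the eyes of a living White group. The pure-eye analysis of [3] yields a special Benson area. There $T$ has no interior points, and each chain has two vital regions in which even the White stones touch it.

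## 3 Playing Out a Benson Area

**Theorem 1 (Play-out).** *Let $A=X\cup T$ be a Benson area of Black at a node on an $R\times C$ board with $R,C\ge 2$. Suppose that*

- *(C1) no Black stone was captured on a point of $T$ during the history, and*
- *(C2) the last move was not a Black pass.*

*Then Black can ensure that every point of $A$ counts for Black at the end of the game, and that no Black stone in $A$ is captured on the way.*

For pure-eye areas this is Lemma 1 of [3], from which we take (C1) and (C2). The extension needs a new strategy. We describe it in *free play*, where repetitions are allowed and passes do not end the game.

**Lemma 1 (Strategy).** *In free play from a board with Benson area $A=X\cup T$, with either side to move, Black has a strategy $\sigma$ that places stones only in $T$, never loses a stone in $A$, and passes only when $A$ contains no White stone.*

The *wall* is the set of Black stones currently connected to $X$. From now on, regions are regions of the wall. A Black stone in $T$ that is not part of the wall is *loose*. The board is *settled* if the wall is alive and no stone is loose.

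Black fills empty points in regions that contain White stones. Such a move can cost at most one chain a vital region, because all chains to which the region was vital merge through the new stone. If it does, that chain has just captured, so it touches an empty region. The next lemma handles this situation.

**Lemma 2 (Repair).** *Suppose White is to move and no stone is loose. Let $Y\subseteq T$ be an empty region adjacent to a wall chain $K$. Suppose that $K$ has a vital region other than $Y$, and that every other wall chain has two vital regions other than $Y$. Then in free play Black reaches a settled board within five moves, each a stone in $Y$, without losing a stone in $A$.*

*Proof sketch* (full proofs for this section are in Appendices A.1 to A.4). It suffices to give $K$ a vital region inside $Y$, or to join $K$ to another wall chain. If $Y$ borders no other chain, one move does the former. If an empty point touches both $K$ and another chain, one move does the latter. If White has just taken the only such point, that stone has at most two liberties, and Black gains the connection by attacking it.

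Otherwise, consider the frontier between the points that touch $K$ and those that touch other chains. It crosses every unit square an even number of times. So it either reaches the edge of the board or has several disjoint corners. At a corner, Black threatens two connections at once. At the edge, White's cutting stone is short of liberties. ∎

The appendix of [3] describes how an impure eye might fail. White re-enters next to $K$ with two liberties and leaves $K$ in atari. The unit squares explain why this cannot happen in a freshly emptied region of a grid. One of the two liberties lies at a right angle to the adjacent stone of $K$. The fourth corner of that square is then either a liberty of $K$, or a stone of $K$ that shares White's liberty.

Applying Theorem 1 to both players gives the value of a finished game.

**Corollary 1.** *On the same boards, suppose Benson areas $A_B$ of Black and $A_W$ of White cover all points, and (C1) and (C2) hold for both players. Then Black's optimal margin before komi is $|A_B|-|A_W|$.*

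## 4 Static Leaves without History Conditions

Call a board *decided for Black* if it has a Black Benson area with $2|A|-N>\kappa$. Call it *decided for White* if it has a White Benson area with $N-2|A|<\kappa$. These notions depend on the board alone.

At a single node the verdict can be wrong, as the example for (C2) in [3] shows. Such errors never reach the root.

**Theorem 2 (Root soundness).** *Fix an $R\times C$ board with $R,C\ge2$ and a komi. Choose any set of nodes with decided boards, and make each a terminal win for the player for whom its board is decided. The resulting game has the same winner from the empty board as Go under PSK.*

*Proof sketch* (full proof in Appendix A.5). Collect the decided boards of the winner, together with all boards that $\sigma$ can create from them. The winner switches to $\sigma$ when the first board of this collection appears. Every board that the winner needs afterwards is in the collection, so none of them has occurred before. ∎

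A solver for the empty board may therefore use the largest Benson area at its leaves, with no test of purity, past captures or passes. If all decided boards are made terminal, these leaves are independent of the history. The transfer theorem of [3] uses its condition (iii), on past captures, only at static leaves, so that condition can be dropped for them as well. The stored results are then values of the modified game, which agrees with Go at the root.

## 5 Finished Positions on Other Graphs

The rules of Go and Definition 1 make sense on every finite graph. Corollary 1 does not carry over.

**Theorem 3 (Hardness).** *For Go under PSK on arbitrary finite graphs, deciding the winner of a given starting board with Black to move is PSPACE-hard. This holds even if a Black Benson area without interior points covers all but three points, and those three form a White Benson area.*

*Proof sketch* (full proof in Appendix A.6). Without unit squares, the re-entry described in [3] can be realized. We call the resulting gadget a *trap*. Black must empty one main trap, after which the players compete for its points as variables of a positive CNF formula. Every clause is a further trap. Black can empty it safely exactly when one of its variables connects it to a living stone. ∎

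## 6 Related Work

Benson characterized the chains that survive when their owner always passes [1]. Müller [5] and Niu and Müller [6] recognize safe stones and territories under alternating play, by static rules and local search. Pairs of interchangeable defensive moves (*miai*) are central to that work, and our repair uses them too. MIGOS recognizes unconditional territory under its own conventions for dead stones and repetition [9]. KataGo builds pass-alive territory into its scoring rule [12]. To our knowledge, none of these works proves that such territory can always be played out.

The closest result is the static-leaf lemma of Kharma and Schintke [3]. They identified the danger of impure eyes, and we reuse their argument that permanent stones on fresh points are legal under PSK. Their strategy keeps its life certificate after every move, which is impossible in Figure 1. Switching strategies on first entry into a closed winning set, as in Theorem 2, is a standard device for games on graphs.

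Go is PSPACE-hard on grids [4] and EXPTIME-complete under Japanese rules [7]. PSPACE-hardness persists for ladders [2] and endgames [11]. Theorem 3 needs general graphs, but applies to positions in which the pass-alive count has already assigned every point.

## 7 Conclusion

On rectangles with at least two rows and two columns, pass-alive territory survives play-out under (C1) and (C2), so pure eyes are not needed. For the winner of the empty board, those two conditions are not needed either. The guarantee comes from the unit squares of the grid and fails on general graphs.

*Limitations.* We assume that suicide is illegal. We do not treat regions with several interior points, or the local region games of [3]. All proofs are by hand, and we have not measured how much search the larger areas save.

## References

1. D. B. Benson. Life in the game of Go. *Information Sciences* 10, 1976.
2. M. Crâșmaru and J. Tromp. Ladders are PSPACE-complete. *Computers and Games*, 2000.
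3. S. Kharma and F. Schintke. Solving Go under positional superko: Sound proof transfer and new board values. arXiv:2610.29414, 2026.
4. D. Lichtenstein and M. Sipser. GO is polynomial-space hard. *Journal of the ACM* 27, 1980.
5. M. Müller. Playing it safe: Recognizing secure territories in computer Go by using static rules and search. *Game Programming Workshop in Japan*, 1997.
6. X. Niu and M. Müller. An improved safety solver for computer Go. *Computers and Games*, 2004.
7. J. M. Robson. The complexity of Go. *IFIP Congress*, 1983.
8. T. J. Schaefer. On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16, 1978.
9. E. van der Werf, H. J. van den Herik and J. Uiterwijk. Solving Go on small boards. *ICGA Journal* 26, 2003.
10. T. T. Wang et al. Adversarial policies beat superhuman Go AIs. arXiv:2211.00241, 2022.
11. D. Wolfe. Go endgames are PSPACE-hard. *More Games of No Chance*, 2002.
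12. D. J. Wu. Accelerating self-play learning in Go. arXiv:1902.10565, 2019.

## A Proofs

### A.1 Setting of the Repair

Let $K$ and $Y$ be as in Lemma 2, and let $M$ be the union of the other wall chains. A point of $Y$ is

- a *link* if it touches both $K$ and $M$,
- a *$K$-point* if it touches $K$ only,
- an *$M$-point* if it touches $M$ only.

Since $Y\subseteq T$, at most one point of $Y$ is interior. We call it $i$ if it exists.

A *bridge* is a grid edge between a $K$-point and an $M$-point. A *fork* consists of three points that form two bridges with a common end. The *rim* is the outer cycle of the grid. Rim points have two or three neighbours, and all other points have four. The grid has no triangles.

We often use the following observation, also with $K$ and $M$ exchanged.

**(O)** *If a neighbour $y$ of a $K$-point touches $M$, then $y$ is an $M$-point or a link.*

Indeed, a Black stone on $y$ would belong to $M$, and the $K$-point would touch it. So $y\in Y$.

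### A.2 Finding Bridges

**Lemma 3.** *If $Y$ contains a $K$-point and an $M$-point but no link, then some rim edge is a bridge, or there are three pairwise disjoint forks.*

*Proof.* Give one colour to $K$ and the $K$-points, and another to $M$ and the $M$-points. Give $i$ the colour of one of its neighbours, chosen along a rim edge if $i$ lies on the rim. Let $D$ be the set of edges that join differently coloured points of $Y$. It is nonempty because $Y$ is connected. Each edge of $D$ is a bridge or is incident with $i$.

If a unit square contains an edge of $D$, all its corners lie in $Y$ or in the wall. Any side with an end in the wall is monochromatic, because there is no link. Hence every unit square contains an even number of edges of $D$. So does every cycle, being the sum modulo 2 of the squares it encloses. Thus $D$ is an edge cut of the grid.

If the rim contains an edge of $D$, it contains at least two. At most one is incident with $i$, so another is a bridge.

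Otherwise the whole rim lies on one side of the cut. Let $S$ be the other side, with $i$ removed. It is nonempty, since $i$ has a neighbour on its own side. Every edge leaving $S$ belongs to $D$ or is incident with $i$, so both its ends lie in $Y$. Consequently, a wall stone that touches $S$ lies in $S$, and so do its four neighbours.

Let $p$ be the rightmost point in the top row of $S$. Form a triple from $p$ and its upper and right neighbours. Both edges of the triple leave $S$, so it is a fork unless it contains $i$. As $p\in Y\setminus\{i\}$, it touches a wall stone. The four neighbours of that stone are in $S$, so the stone is directly below $p$. Therefore $p$ is in neither extreme column of $S$, and $S$ has more than one row.

Rotating this construction gives four triples. The first lies in or above the top row of $S$. The second consists of the lowest point of the rightmost column with its right and lower neighbours. By the rotated form of the preceding paragraph, it lies strictly below the top row. So does the third, which lies in or below the bottom row. By rotation, all four triples are pairwise disjoint. At most one contains $i$. ∎

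### A.3 Proof of Lemma 2

If $Y$ is vital to $K$, the board is already settled, so assume it is not. Black stops as soon as the board is settled. This is the case whenever $K$ is joined to a chain of $M$ and no stone is loose, because the joined chain inherits two vital regions outside $Y$.

The sets $K$ and $M$ grow as Black plays. The word *link* refers to the current board. The terms $K$-point, $M$-point, bridge and fork, and the point $i$, refer to the initial board.

*Safety.* Every wall chain has a liberty outside $Y$, and every chain of $M$ has two. So a Black move that joins the wall is never suicide. White captures nothing in $A$ provided that, after each Black move, $K$ has a liberty in $Y$ and any loose stone has two liberties. An empty link is a liberty of $K$, so we check safety explicitly only when there is none or a stone is loose.

*Endings.* The following situations let Black finish.

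- **(E1)** *Black is to move, a link is empty, and no stone is loose.* Black fills the link.
- **(E2)** *Black has just captured a one-stone chain on a link $u$. Any loose stone is adjacent to $u$ and has a second liberty.* Every chain adjacent to $u$ has another liberty, so White cannot play there. Black fills $u$ next, which also attaches the loose stone.
- **(E3)** *Black has just captured a two-stone chain $\{u,v\}$, $u$ is a link, and no stone is loose.* Unless White plays $u$, (E1) applies. If White does, Black captures at $v$. This stone joins the wall, since $v$ has a second neighbour, and (E2) applies.

White now makes the first move. If it lies in $Y$, call it $w$. Otherwise ignore all references to $w$.

Suppose no point of $Y$ touches $M$. Then $i$ exists, since $Y$ is not vital. It has at least two neighbours, and Black plays an empty one. All remaining points of $Y$, including $i$, now touch $K$. So $K$ has a second vital region.

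If some link is empty, (E1) applies. If some fork is empty, Black plays the common end of its bridges. This creates two empty links, and (E1) applies on the next turn. We may therefore assume that some point of $Y$ touches $M$, and that no link and no fork is empty.

#### Case 1: $w$ is a link

Then $w$ has one or two liberties. If it has one, Black captures it. Should the capturing stone be loose, it has another neighbour, which is empty. So (E2) applies.

Now let $w$ have two liberties. It then has four neighbours and is not on the rim.

*Case 1a: a liberty $x$ of $w$ is an end of a bridge $xy$.* Black plays $x$, which makes $y$ an empty link. White must take $y$ to avoid (E1). Black captures $w$ at its other liberty. That point is not a corner of the board. If the stone on it is loose, it therefore has a neighbour other than $w$ and $y$, and this neighbour is empty. So (E2) applies.

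*Case 1b: no liberty of $w$ is an end of a bridge.* Suppose the two wall neighbours of $w$ were opposite each other. One of the two liberties is not $i$, so it is a $K$-point or an $M$-point. It has a neighbour diagonal to $w$ that touches the other wall, and (O) gives a bridge. Hence, up to symmetry, the position is that of Figure 2a.

```
   v0  v1  v2             y   w'  z'
   K   w   v3             U   w   z
       M   v4             ------------ edge of the board
      (a)                    (b)
```

*Figure 2: The points used in (a) Case 1b and (b) Case 2b.*

By (O), $v_1$ is not an $M$-point, or $v_1v_0$ would be a bridge. Likewise $v_3$ is not a $K$-point. So $v_2$ is not Black, since both would touch it. Neither $v_1v_2$ nor $v_2v_3$ is a bridge, which leaves three possibilities. In each we choose a liberty $x$ of $w$ and a point $y$.

| $v_1$ | $v_2$ | $v_3$ | $y$ | $x$ |
|---|---|---|---|---|
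| $i$ | $M$-point | $M$-point | the $K$-point $v_0$ | $v_1$ |
| $K$-point | $K$-point | $i$ | the $M$-point $v_4$ | $v_3$ |
| $K$-point | $i$ | $M$-point | a third neighbour of $v_2$, if any | $v_1$ if $y$ is an $M$-point, else $v_3$ |

Let $\bar x$ be the other liberty of $w$. It touches the wall in every row.

Black plays $x$. One of $v_0,v_1,v_2$ is then a liberty of $K$. If $x$ is loose, it has the liberties $y$ and $v_2$. Unless White extends to $\bar x$, Black captures there, and (E2) applies.

If White extends, Black plays $v_2$. Now $x$ and $v_2$ belong to the wall, $i$ is filled, and $y$, if it exists, is an empty link. The point $\bar x$ is adjacent to $w$, to $v_2$ and to an original wall stone. So the chain $\{w,\bar x\}$ has at most one liberty.

- If it has none, it has been captured, and (E3) applies. This includes the case where $y$ does not exist, because then $v_2$ is a corner and $\bar x$ lies on the rim.
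- Otherwise White must take $y$ to avoid (E1). This point is adjacent to neither $w$ nor $\bar x$. Black captures the two stones. The capturing stone joins the wall because $i$ is filled, and (E3) applies.

#### Case 2: there is no link

The stone $w$ cannot lie in three disjoint forks. So Lemma 3 gives a bridge on the rim.

*Case 2a: both ends of this bridge are empty.* Name them $x$ and $u$ so that $u$ is not adjacent to $w$.

We can also ensure that $i$ is not a corner adjacent to both $u$ and $w$. If it is, take coordinates with $i=(0,0)$, $u=(1,0)$ and $w=(0,1)$. Since $u$ also has a wall neighbour, $x=(2,0)$. Exchanging the names $x$ and $u$ then meets both requirements.

Black plays $x$, which makes $u$ a link. White must take $u$ to avoid (E1). This is a lone stone on the rim with two Black neighbours, so it has one liberty. Black captures it. If the capturing stone is loose, it stands on $i$ and has a neighbour other than $u$ and $w$, which is empty. So (E2) applies.

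*Case 2b: the bridge is $wz$.* Write $\{U,V\}=\{K,M\}$, where $w$ is a $U$-point and $z$ is a $V$-point. Take coordinates with $w=(0,0)$ and $z=(1,0)$ in the bottom row. Put $w'=(0,1)$ and $z'=(1,1)$.

Suppose $w'$ were Black, and hence in $U$. By (O), $z'$ is a $U$-point. So $z$ touches $V$ at $(2,0)$, and (O) makes $(2,1)$ a $V$-point. Then $z$, $z'$ and $(2,1)$ form an empty fork, which we excluded.

Thus $w'$ is empty, and $w$ touches $U$ at $(-1,0)$. Put $y=(-1,1)$, as in Figure 2b. A Black stone on $y$ would be in $U$, and one on $z'$ would be in $V$. Since $w'$ is not a link, at most one of these two points is Black.

Black plays $w'$. Then $V$ has the liberty $z$. The set $U$ has the liberty $y$ if $y$ is empty, and $z'$ otherwise. If $w'$ is loose, both $y$ and $z'$ are its liberties. There are three continuations.

- White does not play $z$. Black captures at $z$, which makes $w$ a link, and (E2) applies.
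- White plays $z$, and $z'$ is Black. Then $w'$ has joined $V$, so $y$ is an empty link, and (E1) applies.
- White plays $z$, and $z'$ is empty. Then $z$ touches $V$ at $(2,0)$, so Black captures $\{w,z\}$ at $z'$. At most one of $w',z'$ is $i$, so both stones now belong to the wall. If they are in $U$, then $z$ is a link. If they are in $V$, then $w$ is a link. So (E3) applies.

The cases are exhaustive. The longest line is in Case 1b, with three Black moves before (E3) and two within it. ∎

### A.4 Proofs of Lemma 1 and Theorem 1

*Lemma 1.* The initial board is settled. A White move on a settled board captures no wall stone and leaves the board settled.

On a settled board, Black passes if $T$ contains no White stone. Otherwise Black picks a region $Q\subseteq T$ that contains one. We show that Black returns to a settled board without passing or losing a stone.

Suppose first that no empty point of $Q$ touches the wall. Then its only empty point is the interior point, and $Q$ is vital to no chain. Black plays there and captures every White stone in $Q$. The new stone is loose and has at least two liberties, all of which touch the wall. After White's reply, Black attaches it through one of them. No vital region has been lost.

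Otherwise Black plays an empty point $a\in Q$ that touches the wall. Let $K$ be the resulting chain through $a$. Every chain to which $Q$ was vital touches $a$ and is now part of $K$. So every other wall chain has two vital regions outside $Q$, and $K$ has at least one. If $K$ has two, the board is settled. If not, $Q$ was vital to a part of $K$, and there are two possibilities.

- The move captures nothing. Then $Q\setminus\{a\}$ is nonempty and each of its components is vital to $K$. The board is settled.
- The move captures a chain. Its points form an empty region $Y\subseteq T$ adjacent to $K$, and Lemma 2 applies. ∎

*Theorem 1.* Black follows $\sigma$. Each stone goes on an empty point of $T$. No Black stone has stood there before the given node, by (C1), or since, by Lemma 1. So the move creates a new board and is legal.

The game is finite under PSK. By (C2), one of its two final passes is made by $\sigma$, so the final board has no White stone in $A$. All stones of $X$ survive, and all neighbours of $T$ lie in $A$. Hence every point of $A$ counts for Black. ∎

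### A.5 Proof of Theorem 2

Both games are finite and have no draws. It suffices to show that the winner of the modified game wins Go. Let this be Black, as the argument for White is the same.

For every board decided for Black, fix a Benson area that witnesses this and a strategy $\sigma$ from Lemma 1. Consider all free plays that start on such a board with White to move and follow its strategy. Let $\mathcal W$ be the set of boards that occur in them with White to move. It contains all boards decided for Black, and all boards that Black creates in these plays.

In the real game, Black follows a winning strategy of the modified game until a board of $\mathcal W$ appears. No chosen terminal node is reached earlier. Those for Black have boards in $\mathcal W$, and the strategy avoids those for White. If the game ends earlier by two passes, Black wins.

Otherwise let $B$ be the first board of $\mathcal W$ to appear. Fix a free play that reaches $B$ with White to move, and let $A=X\cup T$ be its area. If Black is to move in the real game, extend the free play by a White pass. From now on Black copies White's moves into the free play and answers with $\sigma$.

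Each Black stone move creates a board of $\mathcal W$, which differs from every board before $B$. It also differs from $B$ and all later boards, because Black's stones in $T$ are never captured. So the move is legal.

At its first appearance, $B$ was either the initial board or the result of a stone move. Hence one of the two final passes is made by $\sigma$. As in Theorem 1, Black owns $A$ at the end, and the margin is at least $2|A|-N>\kappa$. ∎

### A.6 Proof of Theorem 3

We reduce from the following game, which Schaefer proved PSPACE-complete [8]. A CNF formula without negations is given. Two players alternately claim unclaimed variables, and the first player wins exactly if he claims a variable in every clause. A winning strategy for either side still works if the opponent skips turns, since one can imagine arbitrary claims in their place.

*Construction.* Let the formula have $n$ variables and $m\ge1$ nonempty clauses. Put
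$$d=n+m+10,\qquad c=n+d+8.$$
The graph has a Black stone $\beta$ and a White stone $\omega$, each with two empty neighbours of degree one. It also has traps $0,\dots,m$. Trap $j$ consists of

- two empty points $e_j,a_j$ and a White stone $b_j$ adjacent to $a_j$,
- two adjacent Black stones $k_j,k'_j$, each adjacent to $e_j$, $a_j$, $b_j$ and $\omega$,
- a set $L_j$ of White stones, the *leaves*, each adjacent to $b_j$ and $\beta$.

The set $L_0$ consists of the $n$ variables and $d$ spare leaves. For $j\ge1$, trap $j$ has $d+2c$ leaves, and $k_j$ is also adjacent to the variables of clause $j$. There are no other edges.

Trap 0 and $\omega$ with its two eyes have $c$ points in total. The komi is $N-2c-\frac12$. So Black wins with an area of at least $N-c$, and White wins with an area of at least $c+1$.

The chain $\{k_j,k'_j\}$ has the vital regions $\{e_j\}$ and $\{a_j,b_j\}\cup L_j$, and every point in them touches a Black stone. Thus $\omega$ and its eyes form a White Benson area, and all other points form a Black Benson area without interior points.

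Black *opens* trap $j$ by playing $a_j$, which captures $b_j$ and $L_j$.

*If the first player wins the formula game, Black wins.* Black opens trap 0. If White does not reply at $b_0$, Black plays there and captures any White stone in $L_0$. All leaves of trap 0 are then suicide points for White, and Black takes every variable. If White does reply at $b_0$, Black follows the winning strategy on the variables. Black's stones on variables join $\beta$ and are permanent. Meanwhile White has no legal move in a clause trap.

In both cases every $k_j$ with $j\ge1$ becomes connected to $\beta$. Every non-Black point of a clause trap then touches this chain, which has two eyes. Black fills liberties of White stones in the clause traps and passes only when there are none. Each Black move is on a point that Black has never held, so it is legal. Black's final area is at least $N-c$.

*If the second player wins the formula game, White wins.* Suppose that trap $j$ has been opened and that White holds $b_j$ and all variables adjacent to $k_j$. There are no such variables for $j=0$. White can then *secure* $b_j$, that is, connect it to $\omega$, by the following rule:

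1. play $k_j$ or $k'_j$ if one is empty,
2. otherwise play $a_j$ if it is empty,
3. otherwise play $e_j$, which captures $k_j$ and $k'_j$.

After a capture Black can retake only one of these two points. So securing takes at most three moves, provided the White stones involved survive. We check this below.

White passes until Black opens a trap. Suppose the first one is a clause trap $j$. White plays $b_j$, which leaves the chain of $k_j$ at most the liberty $e_j$. Unless this chain survives and Black opens trap 0 at once, White captures it, if still necessary, and secures $b_j$.

In all remaining cases Black opens trap 0, and White replies at $b_0$. White then answers each opening of a trap $j$ at $b_j$, and each other move by a claim in the formula game. Eventually White holds all variables of some clause $j$. If trap $j$ is open, White secures $b_j$. If not, White secures $b_0$ and then passes, but switches to playing and securing $b_j$ as soon as Black opens trap $j$.

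After securing $b_j$ for a clause $j$, White takes $c$ leaves of that trap and then always passes.

*Survival and legality.* White places at most $(m+1)+n+6=d-3$ stones before taking these last leaves. After the first opening, White passes before finishing only while $b_0$ is secured and trap $j$ is unopened. Hence, whenever White relies on an unsecured $b_0$ or $b_j$, Black has made at most $d-3$ moves since opening its trap, and at least three of its leaves are empty. These stones and White's variables therefore survive as long as they are needed. Trap $j$ still has empty leaves after the last $c$ rounds.

In particular, every White stone move leaves an empty leaf in its trap. So White never captures $\beta$, and unopened clause traps remain as constructed, apart from a possible Black stone on $e_j$. White also never plays the same point twice. An earlier board with a White stone on the point played must then precede the opening of that trap, when all its leaves were occupied. So White's moves are legal under PSK.

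Whenever White passes, either a clause trap is unopened or $c$ leaves are connected to $\omega$. In both cases White has at least $c+1$ stones, so White wins. The construction has polynomial size. ∎
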